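\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myprop}{Proposition}
\newtheorem{mypro}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Tiered Event-triggered Controllers for SIRS Epidemic Models Eventually Use at Most Two Tiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what an event-triggered controller does to an SIRS epidemic when it sees only the infected fraction and prescribes stricter measures at higher prevalence. First, we consider policies that move one tier at a time, with ordered thresholds for tightening and for relaxing. For any number of tiers and all rates, every trajectory either converges to an equilibrium or eventually alternates between two adjacent tiers without overshooting their thresholds. In the second case it converges to a periodic orbit, provided that neither threshold equals an endemic level. As a consequence, a monotone policy with a constant triggering threshold has an ultimate error no larger than that threshold, whatever its gain. Second, we show that if immunity is lost slowly enough, a monotone policy whose triggering threshold depends on the prevalence can have a horseshoe, even with two inputs. The main tool is a Lyapunov function whose derivative with respect to the input has the sign of the epidemic growth rate. It also removes the smallness assumption from a known convergence theorem for continuous Preisach hysteresis.
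\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Public measures against an epidemic are often arranged in tiers. The authority moves up one tier when the prevalence reaches an announced level, and moves back when it has fallen to a lower level. Under any fixed tier, the susceptible-infected-removed-susceptible (SIRS) model converges to an equilibrium, typically through damped waves \cite{korobeinikov}. Switching between stable systems need not preserve such behavior \cite{branicky}, and the gap between the two levels acts as a lag. One may therefore fear that a badly tuned policy keeps the waves alive and sends society through all of its tiers again and again.

Rules of this kind are instances of event-triggered control \cite{heemels}, which has been applied to epidemics in, e.g., \cite{hashimoto,castillo}. Our starting point is the work of Ding, Hashimoto and Takai \cite{ding}. At each event their controller selects an infection rate and a threshold, and the next event occurs when the infected fraction has moved by that threshold. They compute such controllers for the SIRS model by solving games on a symbolic model. The resulting policies depend on the susceptible fraction, which is hard to measure. This suggests asking how the simplest members of their class behave, namely those that read the infection rate from a monotone table of the infected fraction.

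The closest earlier results concern hysteresis in the SIR model with births and deaths. Chladn\'a, Kopfov\'a, Rachinskii and Rouf \cite{chladna} proved convergence to an equilibrium or a periodic orbit for \textit{two} tiers, the stricter of which has basic reproduction number below one. Rachinskii and Rouf \cite{rouf} observed similar behavior numerically when both numbers exceed one. They also formulated the model with finitely many tiers, but went on to study its continuous counterpart, the Preisach operator with a bounded density. For that operator, Guan, Kopfov\'a and Rachinskii \cite{guan} proved convergence to an equilibrium when the hysteresis is sufficiently small, and left open the possibility of other behavior when it is not. A stochastic two-threshold model appears in \cite{stochastic}. We are not aware of a classification of the long-run behavior for three or more discrete tiers.

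In this paper we give such a classification and show where it ends. Our contributions are as follows.
\begin{enumerate}
\item If the policy moves one tier at a time and its thresholds are ordered, then at most two tiers are used in the long run. If the updates do not stop, the infected fraction eventually moves monotonically back and forth between the two corresponding thresholds (Theorem~\ref{thm:main}). No smallness is required of the differences between tiers or of the hysteresis.
\item For a monotone table with a constant triggering threshold $\varepsilon$, the ultimate error in the infected fraction is at most $\varepsilon$. This bound is attained (Corollary~\ref{cor:sod}).
\item Monotonicity alone does not give simple dynamics. If the endemic equilibrium under the looser input is a sufficiently weakly damped focus, then a monotone policy with two inputs and level-dependent triggering thresholds can have a horseshoe (Theorem~\ref{thm:chaos}).
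\item Every trajectory of the continuous Preisach model of \cite{rouf,guan} converges to an endemic equilibrium, without the smallness assumption of \cite{guan} (Corollary~\ref{cor:preisach}).
\end{enumerate}

The idea of comparing several Lyapunov functions at the switching times is standard \cite{branicky} and was applied to epidemics in \cite{guan}. Our choice of functions makes these comparisons depend on signs only. The functions are built from the rates of change of the state, in the spirit of Krasovskii's method \cite{kawano}. We combine them with the ordering of planar orbits and an induction over the tiers.

Section~\ref{sec:problem} describes the model and the policies. Section~\ref{sec:solution} contains the results, Section~\ref{sec:example} applies them to the Tokyo example of \cite{ding}, and Section~\ref{sec:conclusion} concludes. Two proofs are given in the Appendix.

\medskip\noindent
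\textit{(Notation):} States are written as pairs $x=(S,I)$, and a dot denotes the time derivative. Whenever a statement about a function of $x$ is made for a range of arguments, only arguments in the state space $X$ defined below are meant.

\section{Problem Formulation}\label{sec:problem}

\subsection{System description}
Let $S,I,R$ be the susceptible, infected and removed fractions, with $S+I+R=1$, and let
\begin{equation}\label{eq:model}
\dot S=-uSI+(\gamma-\rho)I+\xi R,\qquad
\dot I=(uS-\gamma)I,\qquad
\dot R=\rho I-\xi R .
\end{equation}
The infection rate $u>0$ is the control input, and $\xi>0$ and $0<\rho\le\gamma$ are constants. The SIRS model of \cite{ding} is the case $\rho=\gamma$. The SIR model of \cite{rouf,guan}, with birth and death rate $\xi$, is the case $\gamma=\rho+\xi$. We work in the convex, forward invariant set
\[
X=\{(S,I): S\ge0,\ I>0,\ S+I<1\}.
\]
Define
\[
S_u=\frac{\gamma}{u},\qquad e(u)=\frac{\xi(1-S_u)}{\rho+\xi},\qquad \sigma(c)=1-\Big(1+\frac{\rho}{\xi}\Big)c ,
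\]
so that $\sigma(e(u))=S_u$. If $u>\gamma$, then $(S_u,e(u))$ is the endemic equilibrium for the constant input $u$. If $u\le\gamma$, then $e(u)\le0$. We also write
\begin{equation}\label{eq:wv}
w=uS-\gamma,\qquad v=\rho I-\xi R=(\rho+\xi)(I-e(u))+\xi(S-S_u).
\end{equation}
Then $\dot I=wI$, $\dot R=v$ and $\dot S=-wI-v$. In particular,
\begin{equation}\label{eq:turn}
\dot S=-(\rho+\xi)(I-e(u))\qquad\text{whenever } S=S_u .
\end{equation}

\subsection{Event-triggered control}
We use the triggering rule of \cite{ding}, restricted to policies that do not depend on $S$.

\begin{mydef}[Monotone policy]\label{def:monotone}
A \textit{monotone policy} consists of a nonincreasing function $\kappa:(0,1)\to(0,\infty)$ and a function $\varepsilon:(0,1)\to(0,1)$. Starting from $t_0=0$, it sets
\begin{align*}
&t_{k+1}=\inf\{t>t_k:|I(t)-I(t_k)|\ge\varepsilon(I(t_k))\},\\
&u(t)=\kappa(I(t_k)),\qquad t\in[t_k,t_{k+1}).
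\end{align*}
\end{mydef}

\begin{mydef}[Tiered policy]\label{def:tier}
A \textit{tiered policy} consists of inputs $u_0>\dots>u_m>0$ and thresholds in $(0,1)$ with
\[
l_1<\dots<l_m,\qquad h_1<\dots<h_m,\qquad l_i<h_i .
\]
Put $l_0=0$ and $h_{m+1}=1$. While the tier $q(t)$ equals $i$, the input is $u_i$ and $l_i<I(t)<h_{i+1}$. When $I$ reaches $h_{i+1}$, the tier becomes $i+1$ (an \textit{escalation}). When $I$ reaches $l_i$, it becomes $i-1$ (a \textit{relaxation}). The initial tier is any $i$ with $l_i<I(0)<h_{i+1}$. We call $[l_i,h_i]$ the $i$-th \textit{band}.
\end{mydef}

Bands may overlap. Since $\dot I$ is bounded, the times between changes of tier are bounded below, so trajectories are defined for all $t\ge0$.

A monotone policy with \textit{constant} $\varepsilon$, also known as a send-on-delta rule \cite{miskowicz}, acts as a tiered policy. Indeed, its events occur on the finite grid $(I(0)+\varepsilon\mathbb Z)\cap(0,1)$, and consecutive events occur at neighboring grid points. The bands are the grid cells $[c,c+\varepsilon]$ with $\kappa(c)>\kappa(c+\varepsilon)$.

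\subsection{Objective}
\begin{mypro}\label{pro}
Determine the possible long-run behavior of \eqref{eq:model} under a tiered policy, and decide whether all monotone policies behave in the same way.
\end{mypro}

\section{Solution Approach}\label{sec:solution}

\subsection{A family of Lyapunov functions}
For $u>0$ and $x\in X$, let
\begin{equation}\label{eq:W}
W_u(S,I)=\frac{(uS-\gamma)^2}{2u}+G,\qquad
G=\rho I-\xi R-\xi R\,\Lambda,\qquad \Lambda=\ln\frac{\rho I}{\xi R}.
\end{equation}
Note that $\Lambda$ has the sign of $v$. With $M=\max\{\rho,\xi\}$, we have
\begin{equation}\label{eq:G}
\frac{v^2}{2M}\le G\le v\Lambda .
\end{equation}
For the first inequality, regard $G$ as a function of $\xi R$ with $I$ fixed. It vanishes together with its derivative at $\xi R=\rho I$, and its second derivative is at least $1/M$ on $(0,M]$. The second inequality is $\Lambda\ge1-e^{-\Lambda}$.

\begin{myprop}\label{prop:W}
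The functions $W_u\ge0$ have the following properties.
\begin{enumerate}
\item[(W1)] If $u(t)$ is locally absolutely continuous, then almost everywhere
\begin{equation}\label{eq:diss}
\frac{d}{dt}W_{u(t)}(x(t))=-Iw^2-\xi v\Lambda+\frac{uS+\gamma}{2u^2}\,w\,\dot u .
\end{equation}
In particular, $W_u$ is nonincreasing under the constant input $u$.
\item[(W2)] For $0<c<c'<1$ there is $\Delta(u,c,c')>0$ such that, under the constant input $u$, $W_u$ drops by at least $\Delta(u,c,c')$ over any time interval in which $I$ takes both values $c$ and $c'$.
\item[(W3)] If $\alpha>\beta$, then $W_\alpha-W_\beta$ is an increasing function of $S$ alone.
\item[(W4)] $W_u$ is convex in $S$. It is nondecreasing in both $S$ and $I$ on $\{S\ge S_u,\ I\ge e(u)\}$, and nonincreasing in both on $\{S\le S_u,\ I\le e(u)\}$.
\end{enumerate}
\end{myprop}

\begin{proof}
As a function of $(I,R)$, $G$ has partial derivatives $v/I$ and $-\xi\Lambda$. Hence $\dot G=vw-\xi v\Lambda$. The first term of $W_u$ has derivative $w$ in $S$ and $(uS+\gamma)w/(2u^2)$ in $u$. Since $w\dot S=-Iw^2-vw$, we obtain (W1).

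For (W2), choose a closed interval $J\subset[c,c']$ of positive length with $e(u)\notin J$. While $I\in J$, we have $-\dot W_u\ge cw^2+\xi v^2/M^{\,}\!\cdot\!\frac12$ by \eqref{eq:G}. By \eqref{eq:wv}, $w$ and $v$ do not vanish together on $[0,1]\times J$, so this bound has a positive minimum there. Crossing $J$ takes time at least $|J|/(u+\gamma)$.

Property (W3) holds because $W_\alpha-W_\beta=\frac12(\alpha-\beta)S^2+\text{const}$. Finally, in the coordinates $(S,I)$,
\[
\partial_SW_u=w+\xi\Lambda,\qquad \partial_IW_u=\frac vI+\xi\Lambda,\qquad \partial_S^2W_u=u+\frac{\xi}{R},
\]
and (W4) follows from \eqref{eq:wv}.
\end{proof}

The last term of \eqref{eq:diss} has the sign of $\dot u\dot I$. This settles the case of inputs without jumps.

\begin{myprop}\label{prop:cont}
Let $u:[0,\infty)\to[\underline u,\bar u]$, with $\underline u>0$, be locally absolutely continuous, and suppose that $\dot u\dot I\le0$ almost everywhere along a trajectory in $X$. Then either $x(t)\to(1,0)$, or $u(t)$ converges to some $u_\infty>\gamma$ and $x(t)\to(S_{u_\infty},e(u_\infty))$ exponentially. If $\underline u>\gamma$, the second alternative holds.
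\end{myprop}

The proof is in \ref{app:cont}. The proposition includes the classical fact, used below, that under a constant input $u$ the state converges and $I(t)\to\max\{e(u),0\}$.

For $0\le l<h\le1$, let $\chi_{l,h}(t)\in\{0,1\}$ be the relay that turns on when $I$ reaches $h$ and off when $I$ reaches $l$. The initial states are taken to be measurable in $(l,h)$ and compatible with $I(0)$.

\begin{mycor}\label{cor:preisach}
Let $u(t)=\bar u-\iint\varphi(l,h)\chi_{l,h}(t)\,dl\,dh$, where $\varphi\ge0$ is bounded and measurable and $\bar u-\iint\varphi>\gamma$. Then every solution of \eqref{eq:model} in $X$ converges exponentially to an endemic equilibrium.
\end{mycor}

\begin{proof}
A relay that switches during $[t,t']$ has a threshold in the interval $I([t,t'])$. Thus $|u(t')-u(t)|$ is at most $2\sup\varphi$ times the length of this interval, and $u$ is Lipschitz. On the open set of times where $\dot I>0$, relays only turn on. Where $\dot I<0$, they only turn off. Hence $\dot u\dot I\le0$ almost everywhere, and Proposition~\ref{prop:cont} applies.
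\end{proof}

\subsection{Dissipation across tiers}
A jump of $u$ can reverse the sign of $w$ and increase $W_u$, so \eqref{eq:diss} does not by itself handle tiered policies. We will prove the following two statements instead. In each of them, the trajectory may visit other tiers any number of times between $\tau$ and $\tau'$.
\begin{enumerate}
\item[$(D_i)$] If $q(\tau)=i$ and $\tau'$ is the time of the first relaxation $i\to i-1$ after $\tau$, then $W_{u_i}(x(\tau'))<W_{u_i}(x(\tau))$.
\item[$(U_i)$] If $q(\tau)=i$ and $\tau'$ is the time of the first escalation $i\to i+1$ after $\tau$, then $W_{u_i}(x(\tau'))<W_{u_i}(x(\tau))$.
\end{enumerate}

When a band $i$ is fixed, we write
\[
\alpha=u_{i-1},\qquad\beta=u_i,\qquad l=l_i,\qquad h=h_i .
\]
An \textit{upper leg} is a piece of trajectory from an escalation $i-1\to i$ to the next relaxation $i\to i-1$. A \textit{lower leg} runs from such a relaxation to the next such escalation. The escalations occur at points $(a,h)$ and the relaxations at points $(b,l)$. The sign of $\dot I$ on arrival gives
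\begin{equation}\label{eq:ab}
a\ge S_\alpha,\qquad b\le S_\beta .
\end{equation}
A leg is \textit{direct} if its input is constant and $\dot I\ne0$ in its interior. A direct leg is the graph of a continuous function of $I\in[l,h]$. By uniqueness of solutions, two direct upper legs are identical or disjoint, so their end points are ordered in the same way as their starting points. The same holds for direct lower legs.

\begin{mylem}\label{lem:leg}
Consider an upper leg from $(a,h)$ to $(b,l)$. Assume that $(D_i)$ holds or that the leg has constant input.
\begin{enumerate}
\item[(a)] If $b\le S_\alpha$, then $W_\alpha(b,l)<W_\alpha(s,h)$ for all $s\ge a$.
\item[(b)] If $a\le S_\beta$, then the leg is direct.
\end{enumerate}
Consider a lower leg from $(b,l)$ to $(a,h)$. Assume that $(U_{i-1})$ holds or that the leg has constant input.
\begin{enumerate}
\item[(a$'$)] If $a\ge S_\beta$, then $W_\beta(a,h)<W_\beta(s,l)$ for all $s\le b$.
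\item[(b$'$)] If $b\ge S_\alpha$, then the leg is direct.
\end{enumerate}
\end{mylem}

\begin{proof}
On the upper leg, $(D_i)$ or (W2) gives
\begin{equation}\label{eq:leg}
W_\beta(b,l)<W_\beta(x(\tau))\quad\text{at all times $\tau$ of the leg with } q(\tau)=i .
\end{equation}

(a) We have $W_\beta(b,l)<W_\beta(a,h)$ and $b\le S_\alpha\le a$. By (W3), it follows that $W_\alpha(b,l)<W_\alpha(a,h)$. It remains to show that $W_\alpha(s,h)$ is nondecreasing for $s\ge a$. If $h\ge e(\alpha)$, this is (W4). If $h<e(\alpha)$, then (W4) gives
\[
W_\alpha(S_\alpha,h)\le W_\alpha(b,l)<W_\alpha(a,h),
\]
and the claim follows from convexity in $S$.

(b) Suppose that the leg is at a point $(S_\beta,c)$ while the tier is $i$, so that $c>l$. If $c\le e(\beta)$, then \eqref{eq:ab} and (W4) give $W_\beta(b,l)\ge W_\beta(S_\beta,c)$, contrary to \eqref{eq:leg}. Hence $c>e(\beta)$, and $\dot S<0$ there by \eqref{eq:turn}. A leg starting with $a\le S_\beta$ therefore has $S<S_\beta$ immediately afterwards, and it cannot return to $S=S_\beta$ while the tier is $i$. So $I$ decreases, and the next change of tier is the relaxation that ends the leg.

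(a$'$) We have $W_\alpha(a,h)<W_\alpha(b,l)$ and $b\le S_\beta\le a$, so $W_\beta(a,h)<W_\beta(b,l)$ by (W3). If $l\le e(\beta)$, then $W_\beta(s,l)$ is nonincreasing for $s\le b$ by (W4). If $l>e(\beta)$, the same follows from convexity and $W_\beta(S_\beta,l)\le W_\beta(a,h)<W_\beta(b,l)$.

(b$'$) A point $(S_\alpha,c)$ of the leg in tier $i-1$ with $c\ge e(\alpha)$ would satisfy $W_\alpha(S_\alpha,c)\le W_\alpha(a,h)$, contrary to $(U_{i-1})$ or (W2). Hence $\dot S>0$ at every point of the leg in tier $i-1$ with $S=S_\alpha$, and we conclude as in (b).
\end{proof}

The next lemma says that once the susceptible fraction at the escalations stops decreasing, the trajectory can no longer drop below the band.

\begin{mylem}\label{lem:persist}
Assume $(D_i)$. Consider three consecutive legs
\[
(a,h)\to(b,l)\to(a',h)\to(b',l),
\]
where the middle leg has constant input and $a'\ge a$. Then they are followed by a direct lower leg, which ends at a point $(a'',h)$ with $a''\ge a'$.
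\end{mylem}

\begin{proof}
By (W1), $W_\alpha(a',h)\le W_\alpha(b,l)$. Lemma~\ref{lem:leg}(a) with $s=a'$ therefore forces $b>S_\alpha$. By (b$'$), the middle leg is direct. Write it as a graph $S=\phi(I)\ge S_\alpha$.

We claim that $b'\ge b$. If $a'<S_\beta$, both upper legs are direct by (b), and the claim follows from their ordering. If $a'\ge S_\beta$, then $(D_i)$ and (a$'$) give
\[
W_\beta(b',l)<W_\beta(a',h)<W_\beta(s,l)\qquad\text{for all } s\le b,
\]
so $b'>b$.

If $b'=b$, the middle leg is repeated. Let $b'>b$. As long as the orbit from $(b',l)$ under the input $\alpha$ satisfies $S>\phi(I)$, it has $\dot I>0$. By backward uniqueness, it cannot meet the graph. If it never reached $I=h$, it would converge to an equilibrium $(S_\alpha,c)$ with $c\in[l,h]$ and $S_\alpha\ge\phi(c)$. This equilibrium would lie on the middle leg, which is impossible. Hence the orbit reaches $I=h$, at a point with $a''>a'$.
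\end{proof}

\begin{myprop}\label{prop:diss}
For every tiered policy, $(D_1),\dots,(D_m)$ and $(U_0),\dots,(U_{m-1})$ hold. Moreover, if the tier exceeds $i$ at some time between $\tau$ and $\tau'$ in $(D_i)$, then the drop is at least $\Delta(u_i,l_i,l_{i+1})$.
\end{myprop}

\begin{proof}
In $(D_m)$ the input is constant, so (W2) applies. Assume $(D_i)$ for some $i\ge2$. We prove $(D_{i-1})$, using the notation of band $i$. Let $q(\tau)=i-1$, and let $\tau'$ be the time of the first subsequent relaxation $i-1\to i-2$. Between $\tau$ and $\tau'$ there are finitely many upper legs, from $(a_k,h)$ to $(b_k,l)$ for $k=1,\dots,n$. Outside these legs the input is $\alpha$. If $n=0$, then (W2) applies again, so let $n\ge1$.

If $a_{k+1}\ge a_k$ for some $k<n$, then repeated use of Lemma~\ref{lem:persist} shows that the $n$-th upper leg is followed by a direct lower leg. This gives a further escalation before $\tau'$, which is a contradiction. Hence $a_1>\dots>a_n$.

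We now find a time $\tau''$, between the end of the $n$-th upper leg and $\tau'$, such that
\begin{equation}\label{eq:tau}
I(\tau'')\ge l,\qquad W_\alpha(x(\tau''))\le W_\alpha(a_1,h).
\end{equation}
If $b_n\le S_\alpha$, take the end of that leg and apply Lemma~\ref{lem:leg}(a) with $s=a_1$. If $b_n>S_\alpha$, then $I$ first increases, and it has to turn before $\tau'$. Let $\tau''$ be the first time after the leg at which $S=S_\alpha$. There $\dot S\le0$ and $l<I<h$, so $I\ge e(\alpha)$ by \eqref{eq:turn}. Then \eqref{eq:tau} follows from \eqref{eq:ab} and (W4).

By (W1), $W_\alpha(a_1,h)\le W_\alpha(x(\tau))$. On $[\tau'',\tau']$ the input is $\alpha$, and $I$ takes both values $l_i$ and $l_{i-1}$. Therefore
\[
W_\alpha(x(\tau'))\le W_\alpha(x(\tau))-\Delta(u_{i-1},l_{i-1},l_i).
\]
This proves $(D_{i-1})$ together with the stated drop.

For $(U_i)$, reverse the order of $S$, of $I$ and of the tiers. This exchanges upper and lower legs, $\alpha$ and $\beta$, and parts (a), (b) and (a$'$), (b$'$) of Lemma~\ref{lem:leg}. The other facts used in Lemma~\ref{lem:persist} and in the induction are the decrease of $W_u$ under a constant input, (W2), (W4), the signs in \eqref{eq:turn} and \eqref{eq:ab}, uniqueness of solutions, and convergence under a constant input. All of them are invariant under the reversal. (A limit with $I\in[l,h]$ is endemic in either case, because $l>0$.) The same induction, now running upward from $(U_0)$, completes the proof.
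\end{proof}

\subsection{Long-run behavior of tiered policies}

\begin{mythm}\label{thm:main}
Under any tiered policy, each trajectory in $X$ satisfies one of the following.
\begin{enumerate}
\item[(i)] The tier is eventually constant, and $x(t)$ converges to an equilibrium.
\item[(ii)] For some band $i$, from some time on, the tier alternates between $i-1$ and $i$, all legs are direct, and
\begin{equation}\label{eq:box}
l_i\le I(t)\le h_i,\qquad \sigma(h_i)<S(t)<\sigma(l_i).
\end{equation}
This band satisfies
\begin{equation}\label{eq:band}
l_i<e(u_{i-1}),\qquad e(u_i)<h_i .
\end{equation}
The states at the escalations converge, and so do those at the relaxations. If $h_i\ne e(u_{i-1})$ and $l_i\ne e(u_i)$, the trajectory converges to a periodic orbit consisting of two direct legs.
\end{enumerate}
If some band satisfies $e(u_i)<l_i<h_i<e(u_{i-1})$, then a single periodic orbit, which lies in that band, attracts all trajectories.
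\end{mythm}

\begin{proof}
If the tier is eventually constant, (i) follows from Proposition~\ref{prop:cont}. In Steps~1--4, suppose that it is not. The tiers that are entered infinitely often then form a set of at least two consecutive integers.

\textit{Step 1: only two tiers recur.}
Suppose that $j-1$, $j$ and $j+1$ all recur. Let $\theta_1$ be the time of an escalation $j\to j+1$. Let $\theta_n'$ be the time of the first relaxation $j\to j-1$ after $\theta_n$, and $\theta_{n+1}$ that of the first escalation $j\to j+1$ after $\theta'_n$. The tier equals $j$ just before each of these times. Letting $\tau\uparrow\theta_n'$ in $(U_j)$ and $\tau\uparrow\theta_n$ in $(D_j)$, Proposition~\ref{prop:diss} gives
\[
W_{u_j}(x(\theta_{n+1}))\le W_{u_j}(x(\theta'_n))\le W_{u_j}(x(\theta_n))-\Delta(u_j,l_j,l_{j+1})
\]
for all $n$. This contradicts $W_{u_j}\ge0$. Hence, for some band $i$, the trajectory eventually consists of legs with constant input,
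\[
(a_1,h)\to(b_1,l)\to(a_2,h)\to(b_2,l)\to\cdots .
\]

\textit{Step 2: the legs become direct.}
By Lemma~\ref{lem:persist}, the sequence $(a_k)$ is either decreasing or eventually nondecreasing. If $a_k\ge S_\beta$ for all large $k$, then Lemma~\ref{lem:leg}(a$'$) and (W2) give
\[
W_\beta(a_{k+1},h)<W_\beta(b_k,l)\le W_\beta(a_k,h)-\Delta(\beta,l,h)
\]
for all large $k$, which is impossible. So $a_k<S_\beta$ eventually, and the upper legs are direct by Lemma~\ref{lem:leg}(b). By their ordering, $(b_k)$ is eventually monotone too. If $b_k\le S_\alpha$ for all large $k$, then
\[
W_\alpha(a_{k+1},h)+\Delta(\alpha,l,h)\le W_\alpha(b_k,l)<W_\alpha(a_k,h)
\]
by Lemma~\ref{lem:leg}(a), which is again impossible. So $b_k>S_\alpha$ eventually, and the lower legs are direct by (b$'$). In particular, $l\le I\le h$ eventually, and the limits $a=\lim a_k$ and $b=\lim b_k$ exist.

\textit{Step 3: location.}
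We have
\[
\frac{d}{dt}\Big[e^{\xi t}\Big(R-\frac{\rho l}{\xi}\Big)\Big]=\rho e^{\xi t}(I-l).
\]
The integral of the right-hand side diverges to $+\infty$, because $I\ge l$ eventually and $I$ returns to $h$ infinitely often with bounded speed. Hence $R>\rho l/\xi$ eventually. In the same way, $R<\rho h/\xi$ eventually. This proves \eqref{eq:box} and shows that $(a,h),(b,l)\in X$. Moreover, for large $k$,
\[
\sigma(e(\alpha))=S_\alpha<b_k<\sigma(l),\qquad \sigma(h)<a_k<S_\beta=\sigma(e(\beta)).
\]
Since $\sigma$ is decreasing, \eqref{eq:band} follows.

\textit{Step 4: the periodic orbit.}
Let $h\ne e(\alpha)$. Suppose that the durations of the lower legs tend to infinity along a subsequence. By continuous dependence, the orbit from $(b,l)$ under the input $\alpha$ then stays in $l\le I\le h$ forever. It converges to $(S_\alpha,e(\alpha))$, so $e(\alpha)<h$, and $W_\alpha$ tends to zero along it. Continuous dependence and (W1) now give $W_\alpha(a_{k+1},h)\to0$ along the subsequence. But $W_\alpha(a_{k+1},h)\ge W_\alpha(S_\alpha,h)>0$ by (W4). Thus the durations are bounded.

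For any limit point $T$ of the durations, the orbit from $(b,l)$ reaches $(a,h)$ at time $T$ with $I$ nondecreasing. It contains no equilibrium, so by \eqref{eq:turn} $\dot I$ changes sign at each of its zeros. Hence $\dot I>0$ on $(0,T)$. So $T$ is the first time at which this orbit reaches $h$, and the lower legs converge to a direct leg from $(b,l)$ to $(a,h)$. If $l\ne e(\beta)$, the same argument applies to the upper legs, with the lower bound $W_\beta(b_k,l)\ge W_\beta(S_\beta,l)>0$ when $e(\beta)>l$. The two limit legs form the required periodic orbit.

\textit{Step 5: uniqueness.}
Let $e(u_i)<l_i<h_i<e(u_{i-1})$. For $j<i$ we have $e(u_j)>h_{j+1}$, and for $j\ge i$ we have $\max\{e(u_j),0\}<l_j$. So no tier can be kept forever, and no other band satisfies \eqref{eq:band}. Every trajectory therefore converges to a periodic orbit in band $i$. In the interior of a direct leg with input $u$, \eqref{eq:wv} gives
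\[
\frac{dS}{dI}=-1-\frac{\xi}{uI}-\frac{(\rho+\xi)(I-e(u))}{uI\,(S-S_u)} .
\]
The $S$-derivative of the right-hand side has the sign of $I-e(u)$. It is negative on lower legs, where $I$ increases, and positive on upper legs, where $I$ decreases. The gap in $S$ between two distinct direct legs of the same kind thus shrinks strictly from start to end. Two distinct periodic orbits are therefore impossible.
\end{proof}

We now return to monotone policies. Given $\kappa$, let
\[
I^*=\sup\big(\{0\}\cup\{c\in(0,1):e(\kappa(c))\ge c\}\big).
\]
If $\kappa$ is continuous and $I^*>0$, this is the endemic prevalence under the continuously updated feedback $u=\kappa(I)$.

\begin{mycor}\label{cor:sod}
Under a monotone policy with a constant threshold $\varepsilon$, every trajectory in $X$ eventually uses at most two inputs and satisfies
\[
\limsup_{t\to\infty}|I(t)-I^*|\le\varepsilon,\qquad
\limsup_{t\to\infty}|S(t)-\sigma(I^*)|\le\Big(1+\frac\rho\xi\Big)\varepsilon .
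\]
The first bound is attained for some policies.
\end{mycor}

\begin{proof}
Since $e\circ\kappa$ is nonincreasing, we have $e(\kappa(c))\ge I^*$ for $c<I^*$ and $e(\kappa(c))\le I^*$ for $c>I^*$. Apply Theorem~\ref{thm:main}.

In case (i), $I(t)$ converges, so there is a last event, at some level $c$. The state converges to $(\sigma(c_\infty),c_\infty)$, where $c_\infty=\max\{e(\kappa(c)),0\}$ and $|c_\infty-c|\le\varepsilon$. The inequalities above place $I^*$ between $c$ and $c_\infty$, which gives both bounds. In case (ii), the band is a cell $[c,c+\varepsilon]$, and \eqref{eq:band} reads $c<e(\kappa(c))$ and $e(\kappa(c+\varepsilon))<c+\varepsilon$. Hence $c\le I^*\le c+\varepsilon$, and \eqref{eq:box} gives both bounds.

For equality, take $c>0$ with $e(\beta)<c<c+\varepsilon<e(\alpha)$. Let $\kappa=\alpha$ on $(0,c]$ and $\kappa=\beta$ on $(c,1)$, and let $I(0)=c$. Then $I^*=c$ and $\limsup I(t)=c+\varepsilon$.
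\end{proof}

Consider the terminal set $X_F=\{S\ge\underline S_F,\ I\le\bar I_F\}$ of \cite{ding}. By Corollary~\ref{cor:sod}, every trajectory stays in $X_F$ from some time on whenever $I^*+\varepsilon<\bar I_F$ and $\sigma(I^*+\varepsilon)>\underline S_F$. Proposition~\ref{prop:diss} also yields a bound on the transient that involves only the strictest input.

\begin{mycor}\label{cor:cap}
Consider a tiered policy with $m\ge1$ and $q(0)=m$. Let
\[
\max\{h_m,\,e(u_m),\,I(0)\}<\bar I<1-S_{u_m}.
\]
If $W_{u_m}(x(0))\le W_{u_m}(S_{u_m},\bar I)$, then $I(t)<\bar I$ for all $t\ge0$.
\end{mycor}

\begin{proof}
Add a tier $m+1$ with any input in $(0,u_m)$, with $h_{m+1}=\bar I$, and with any $l_{m+1}\in(l_m,\bar I)$. This does not change the trajectory before $I$ first reaches $\bar I$. If that happened, at a point $(a,\bar I)$, then $a\ge S_{u_m}$. Then (W4) and $(U_m)$ would give
\[
W_{u_m}(S_{u_m},\bar I)\le W_{u_m}(a,\bar I)<W_{u_m}(x(0)),
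\]
contrary to the assumption.
\end{proof}

\subsection{On thresholds that depend on the infected fraction}
The policies of \cite{ding} choose a new threshold at every event. A monotone policy with this freedom need not be tiered, and the answer to the second part of Problem~\ref{pro} is negative.

\begin{mythm}\label{thm:chaos}
Let $\alpha>\gamma$ and $0<\beta<\alpha$. Put $\nu=\alpha e(\alpha)$ and $\zeta=(\nu+\xi)/2$, and assume that
\begin{equation}\label{eq:focus}
\omega^2:=\nu(\rho+\xi)-\zeta^2>0,\qquad \lambda:=e^{-\pi\zeta/\omega}>\tfrac12 ,
\end{equation}
where $\omega>0$. Then there are a monotone policy with inputs in $\{\alpha,\beta\}$ and two levels $H_A\ne H_B$ with the following property. For every sequence $(s_n)\in\{A,B\}^{\mathbb N}$, some trajectory makes its $n$-th switch from $\alpha$ to $\beta$ at $I=H_{s_n}$, for all $n$. Every periodic sequence is realized by a periodic trajectory. The events of all these trajectories occur at only six levels of $I$.
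\end{mythm}

The proof is in \ref{app:chaos}. It uses the square-root stretching of orbits that barely reach a threshold, a mechanism known from impact oscillators \cite{nordmark}. The number $\lambda$ is the ratio of successive extreme deviations of $I$ in the linearized model. Since $\nu=\xi(\alpha-\gamma)/(\rho+\xi)$, condition \eqref{eq:focus} holds for all sufficiently small $\xi$ when $\alpha,\gamma,\rho$ are fixed. The horseshoe that we construct lies close to the endemic equilibrium, and we do not claim that it is attracting.

\section{Example}\label{sec:example}

\subsection{Parameter setting}
We take the Tokyo parameters of \cite{ding}, which are $\rho=\gamma=0.15$, $\xi=0.02$ and the three inputs in Table~\ref{tab}. The safe and terminal sets are
\[
X_S=\{S\ge0.45,\ I\le0.10\},\qquad X_F=\{S\ge0.60,\ I\le0.05\}.
\]
We use the tiered policy with the bands $[0.03,0.04]$ and $[0.04,0.05]$.

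\begin{table}[h]
\centering
\caption{A tiered policy for the Tokyo parameters.}\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline
Tier $i$ & $u_i$ & $e(u_i)$ & Relax at & Escalate at\\
\hline
0 & 0.26 & 0.0498 & -- & 0.04\\
1 & 0.22 & 0.0374 & 0.03 & 0.05\\
2 & 0.17 & 0.0138 & 0.04 & --\\
\hline
\end{tabular}
\end{table}

\subsection{Results and discussion}
Only tier 1 can be kept forever, and only the first band satisfies \eqref{eq:band}. By Theorem~\ref{thm:main}, from every initial state in $X$ the strictest tier is used for only a finite time, and eventually $0.03\le I\le0.04$ and $S>\sigma(0.04)=0.66$. Hence every trajectory stays in $X_F$ from some time on.

The five initial states simulated in \cite{ding} are
\[
(0.50,0.07),\quad(0.65,0.07),\quad(0.80,0.07),\quad(0.80,0.055),\quad(0.80,0.085).
\]
All of them start in tier 2. By \eqref{eq:W}, the values of $W_{0.17}$ at these states are, to four decimals, $0.0126$, $0.0060$, $0.0048$, $0.0029$ and $0.0071$, whereas $W_{0.17}(S_{0.17},0.10)=0.0133$. Corollary~\ref{cor:cap} gives $I(t)<0.10$ for all $t$. On the line $S=0.45$,
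\[
\dot S=0.011-(0.45u+0.02)I .
\]
This is positive in tier 2, where $I<0.10$, and in tiers 0 and 1, where $I<0.05$. Thus the five trajectories never leave $X_S$. For these initial states, safety and eventual containment are obtained without measuring $S$ and without a symbolic model. We make no claim about the cost of the interventions, which \cite{ding} also takes into account.

The Tokyo parameters with $\alpha=0.26$ give $\lambda\approx0.31$, so Theorem~\ref{thm:chaos} does not apply to them. It does apply if the mean duration of immunity is raised from 50 to 200 days, since $\xi=0.005$ gives $\lambda\approx0.56$.

\section{Conclusion}\label{sec:conclusion}
We have shown that a policy that moves one tier at a time, with ordered thresholds, cannot keep an SIRS epidemic cycling through three tiers. Any oscillation that persists is eventually confined to one band. For monotone event-triggered policies with a constant threshold, this gives a sharp ultimate bound that does not depend on the gain. When the threshold depends on the prevalence and the damping is weak, the closed loop can have a horseshoe. We have not determined whether a monotone policy can have a chaotic attractor, or whether Theorem~\ref{thm:main} extends to finitely many relays with nested bands.

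\appendix

\section{Proof of Proposition~\ref{prop:cont}}\label{app:cont}
Write $W(t)=W_{u(t)}(x(t))$. By \eqref{eq:diss}, \eqref{eq:G} and $w\dot u\le0$,
\begin{equation}\label{eq:rate}
\dot W\le-\min\{2\underline uI,\ \xi\}\,W,\qquad
|\dot I|\le|w|\le\sqrt{2\bar uW},\qquad |\dot R|=|v|\le\sqrt{2MW}.
\end{equation}
If $I\to0$, then $R\to0$ and $S\to1$. This cannot happen when $\underline u>\gamma$, because $\dot I$ would then be positive for all large $t$.

Otherwise, there are $c>0$ and $\tau_n\to\infty$ with $I(\tau_n)\ge2c$. Since $\dot I$ is bounded, $\int_0^\infty\min\{2\underline uI,\xi\}\,dt=\infty$, and so $W\to0$. Put $\mu=\min\{2\underline uc,\xi\}$. After $\tau_n$, and as long as $I\ge c$, \eqref{eq:rate} gives
\[
W(t)\le W(\tau_n)e^{-\mu(t-\tau_n)},\qquad |I(t)-I(\tau_n)|\le\frac2\mu\sqrt{2\bar uW(\tau_n)} .
\]
For large $n$ the last bound is less than $c$. Then $I>c$ for all $t\ge\tau_n$, and $W$ decays exponentially. By \eqref{eq:rate}, $x(t)$ converges exponentially to a point $(S_\infty,I_\infty)$ with $I_\infty\ge c$. From $w\to0$ we get $S_\infty>0$ and $u(t)\to u_\infty=\gamma/S_\infty>\gamma$. From $v\to0$ we get $I_\infty=e(u_\infty)$. \qed

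\section{Proof of Theorem~\ref{thm:chaos}}\label{app:chaos}
\textit{Rescaling.}
For small $\eta>0$, write
\[
I=e(\alpha)+\eta z,\qquad R=\frac{\rho e(\alpha)}{\xi}+\eta r,
\]
so that $S=S_\alpha-\eta(z+r)$. As $\eta\to0$, the vector field for the input $\alpha$ converges in $C^1$ on compact sets to
\begin{equation}\label{eq:lin}
\dot z=-\nu(z+r),\qquad \dot r=\rho z-\xi r .
\end{equation}
Under the input $\beta$, $\dot I$ tends to $(\beta S_\alpha-\gamma)e(\alpha)<0$, and $dr/dz=O(\eta)$ on compact sets. We first treat the \textit{limit system}, in which $\alpha$ acts by \eqref{eq:lin} and $\beta$ lowers $z$ with $r$ fixed.

The eigenvalues of \eqref{eq:lin} are $-\zeta\pm\mathrm i\omega$. A maximum $z=p$ is therefore followed by the minimum $-\lambda p$ and then by the maximum $\lambda^2p$. For $z+r<0$, let $P(z,r)>0$ be the next maximum of $z$ along the orbit through $(z,r)$. This function is smooth and positively homogeneous. Also $\partial_rP\ne0$, because the flow is transversal both to the lines of constant $z$ in $\{z+r<0\}$ and to the ray $\{(p,-p):p>0\}$ of maxima. Since $\rho z^2+\nu r^2$ is nonincreasing along \eqref{eq:lin},
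\begin{equation}\label{eq:P0}
P(0,r)\le\sqrt{\frac{\nu}{\nu+\rho}}\;|r| .
\end{equation}
By homogeneity, we can fix $K>0$ with $P(-K,r)>1$ for all $r\in[-2,0]$.

\textit{The policy.}
The inequality $\lambda>1/2$ is equivalent to $(1-\lambda)/2<\lambda^2$. Choose $c$ slightly larger than $(1-\lambda)/2$ and put $c'=2c-1$, so that
\begin{equation}\label{eq:c}
0<c<\lambda^2,\qquad -\lambda<c'<0,\qquad 2c'-\lambda^2<-\lambda .
\end{equation}
For small $\delta>0$, let $d=\lambda^2(1-3\delta)>c$. Let $\kappa=\alpha$ for $z\le c$ and $\kappa=\beta$ for $z>c$. With $g_A,g_B\in(-K,0)$ to be chosen, define the thresholds at six levels by
\[
\begin{array}{c|cccccc}
\text{level } z & c & c' & 1 & d & g_A & g_B\\ \hline
\text{input} & \alpha&\alpha&\beta&\beta&\alpha&\alpha\\
\varepsilon/\eta & 1-c & d-c' & 1-g_A & d-g_B & c-g_A & c-g_B
\end{array}
\]
and arbitrarily at all other levels. Let $H_A$ and $H_B$ be the values of $I$ at $z=1$ and $z=d$.

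\textit{The return map.}
On the half-line $\{z=c,\ r<-c\}$ we use the coordinate $p=P(c,r)\in(c,\infty)$. Start with an event on this half-line, and let
\[
J_A=[1+\delta,\,1+2\delta],\qquad J_B=[1-2\delta,\,1-\delta].
\]
The next event occurs at $z=1$ or at $z=c'$.

If $p\in J_A$, the orbit crosses $z=1$ on its way to the maximum $p$. There the input becomes $\beta$, and $z$ falls to $g_A$.

If $p\in J_B$, the orbit misses $z=1$. For small $\delta$, it crosses $z=c'$ downward by \eqref{eq:c}, and its minimum $-\lambda p$ lies above the new lower triggering level $2c'-d$. It then crosses $z=d$ on its way to the maximum $\lambda^2p>d$. There the input becomes $\beta$, and $z$ falls to $g_B$.

We next compute $r$ at the switch to $\beta$. The variable $y=-(z+r)$ satisfies $\dot z=\nu y$ and $\dot y=-(\nu+\xi)y-(\rho+\xi)z$. Shortly before a maximum $\hat p$, it follows that
\[
r=-z-\sqrt{\frac{2(\rho+\xi)\,\hat p\,(\hat p-z)}{\nu}}+O(\hat p-z).
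\]
At the switch, $\hat p-z$ ranges over $[\delta,2\delta]$ for $p\in J_A$, and over $[\lambda^2\delta,2\lambda^2\delta]$ for $p\in J_B$. Hence, for $s\in\{A,B\}$, the two endpoints of $J_s$ give values $r_s\pm\ell_s$ of $r$, where $\ell_s/\sqrt\delta$ has a positive limit as $\delta\to0$, and $r_A\to-1$, $r_B\to-\lambda^2$.

For small $\delta$, \eqref{eq:P0} gives $P(0,r_s)<1<P(-K,r_s)$. Choose $g_s\in(-K,0)$ with $P(g_s,r_s)=1$. On the compact set $[-K,0]\times[-2,-\lambda^2/2]$, the function $|\partial_rP|$ is bounded above and away from zero, independently of $\delta$. So, after the event at $g_s$, the variable $z$ increases toward a maximum $1+O(\sqrt\delta)$, and the next event occurs at $z=c$. This defines a continuous return map $F$ on $J_A\cup J_B$. It sends the two endpoints of each $J_s$ to opposite sides of $1$, at distance at least $C\sqrt\delta$, where $C>0$ does not depend on $\delta$. Fix $\delta$ so small that, in addition, $C\sqrt\delta>2\delta$.

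\textit{Return to the SIRS model.}
For $p\in J_A\cup J_B$, every event above is a transversal crossing, and every triggering level that is missed is missed by a positive margin. The event sequences, the continuity of $F$ and the strict inequalities at the endpoints therefore survive small perturbations. First move $g_A$ and $g_B$ slightly, if necessary, so that the six levels are distinct and the table defines a function $\varepsilon$. Then take $\eta>0$ small. We obtain a monotone policy for \eqref{eq:model} whose return map satisfies
\[
F(J_A)\supset J_A\cup J_B,\qquad F(J_B)\supset J_A\cup J_B .
\]
The rest is the usual covering argument \cite{block}. Given $(s_n)$, the sets
\[
\{p: F^{n-1}(p)\in J_{s_n}\text{ for }1\le n\le N\}
\]
are nonempty, compact and decreasing in $N$. Any point of their intersection gives the required trajectory. If $(s_n)$ has period $N$, pulling intervals back gives a closed subinterval of $J_{s_1}$ that follows $s_1,\dots,s_N$ and is mapped onto $J_{s_1}$ by $F^N$. It contains a fixed point of $F^N$, which gives a periodic trajectory. \qed

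\end{document}
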